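\documentclass[10pt,a4paper,onecolumn]{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\eqdef}{\ensuremath{\stackrel{\mbox{\upshape\tiny def.}}{=}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\gb}{\boldsymbol{g}}
\newcommand{\hb}{\boldsymbol{h}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\Bb}{\boldsymbol{B}}
\newcommand{\Eb}{\boldsymbol{E}}
\newcommand{\Qb}{\boldsymbol{Q}}
\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\gammab}{\boldsymbol{\gamma}}
\newcommand{\Id}{\mathbf{Id}}

\newtheorem{assumption}{Assumption}[section]
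\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Blind localization of an isolated spike without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A point source is seen in white Gaussian noise through an operator about which we only know that it belongs to a given subspace. Debarnot and Weiss bounded the error of the least squares estimate of its position, using Gaussian concentration, Dudley's entropy integral and a chaining theorem for second order chaos. Are these tools needed? We show that they are not. A short deterministic inequality bounds the exponential of the maximum of a function by an integral, and reduces the problem to one exponential moment of a $\chi^2$ variable. This gives their theorem in full, with explicit constants. It also removes their decay hypothesis and improves the dependence on the noise level.
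\end{abstract}

\section{Introduction}

Consider a single fluorescent molecule under a microscope. Its image is a noisy spot several pixels wide, and yet its position can be read to a small fraction of a pixel. Localization microscopy is built on this fact \cite{betzig}. In practice the shape of the spot is not known exactly, and has to be fitted together with the position.

Debarnot and Weiss \cite{DW} formalize this situation as follows. The molecule is a weighted Dirac mass $\bar w\delta_{\bar\xb}$ in a domain $\Dc\subset\R^D$. The microscope is an unknown linear combination of known operators $A_1,\dots,A_I$, which map measures to continuous functions. The camera evaluates $M$ linear forms $\nu_1,\dots,\nu_M$. All the known quantities are gathered in the matrices $\Eb(\xb)\in\R^{M\times I}$ with entries $\Eb(\xb)_{m,i}=\langle\nu_m,A_i\delta_{\xb}\rangle$. Once the weight is absorbed in the coefficients of the operator, the model takes the following form.

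\begin{assumption}[The observation model]\label{ass:model}
The domain $\Dc$ is the closed Euclidean unit ball of $\R^D$. The data are
\begin{equation*}
\yb=\yb_0+\bb\in\R^M,\qquad \yb_0=\Eb(\bar\xb)\bar\gammab\neq0,
\end{equation*}
where $\bar\xb\in\Dc$ and $\bar\gammab\in\R^I$ are unknown and $\bb$ is a noise vector.
\end{assumption}

The main theorem of \cite{DW} (Theorem 3.5 there) bounds the error of the least squares estimate of $\bar\xb$ when $\bb$ is white and Gaussian. Any proof has to face three obstacles:
\begin{enumerate}[label=\alph*)]
\item The estimate is a global optimizer of a nonconvex random function, which must be controlled on a continuum of points.
\item This function is quadratic in the noise.
\item The bound does not involve $M$. A union bound over one fine grid, with the discretization error estimated through $\|\bb\|_2$, would lose a term in $\log M$.
\end{enumerate}

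\subsection{Our contribution}

We give a short and elementary proof of this theorem, restated below as Theorem \ref{thm:DW}.
\begin{itemize}
\item The supremum over $\Dc$ is handled by one deterministic inequality, Lemma \ref{lem:max}, which follows from Jensen's inequality and integration along segments. There are no nets, no chaining, and no concentration or comparison theorems.
\item The terms which are linear and quadratic in the noise are treated together. The only Gaussian fact used is that $\E\exp(X/4)=2^{k/2}$ for a $\chi^2$ variable $X$ with $k$ degrees of freedom.
\item The argument proves a stronger statement, Theorem \ref{thm:main}. It needs no polynomial decay of the correlations. At low noise, the quantity which \cite{DW} bounds by the noise level is bounded by its square, up to a logarithm.
\end{itemize}

The whole proof is in Sections \ref{sec:proof_basic}--\ref{sec:proof_DW} and uses no result of \cite{DW}. The constants are explicit but not optimized. We do not revisit the results of \cite{DW} on superposed sources or on the estimation of the operator.

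\subsection{Related works}

\paragraph{The original proof}
The only earlier proof of Theorem \ref{thm:DW} that we know is in \cite{DW}. It splits the perturbation of the cost function into a Gaussian process and a chaos of order two. The expected oscillation of the first is bounded by Dudley's integral, after a computation of covering numbers. That of the second is bounded by a theorem of Krahmer, Mendelson and Rauhut \cite{KMR}, which rests on generic chaining. Gaussian concentration then gives the tails. Chaining is also the tool used for continuous families of subspaces in compressed sensing \cite{MR,dirksen}.

\paragraph{Exponential bounds for least squares}
Comparing the cost at the estimate and at the ground truth is the usual first step in the analysis of least squares. Entropy methods then give rates of the same general form as ours \cite{vdG}. We take from Golubev and Spokoiny \cite{GS} the plan of adding a fraction of the loss to the contrast and bounding an exponential moment of the supremum. They trace such bounds to \cite{IH}. The completion of the square in \eqref{eq:value} is essentially their Example 1.3. Their passage from one point to the supremum goes through covering numbers at dyadic scales \cite[Section 2.2]{GS}, and this is the step which Lemma \ref{lem:max} replaces.

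\paragraph{Bounding a supremum by an integral}
Lemma \ref{lem:max} is an exponential variant of Morrey's inequality, and averaging along segments is the classical way to prove the latter \cite[Section 5.6]{evans}. Applying an integral inequality to each sample path is the method of Garsia, Rodemich and Rumsey \cite{GRR}. Shrinking a convex set towards the optimum, at a cost $t^{-D}$, is a device of Blum and Kalai \cite{BK}, and the change of measure \eqref{eq:jensen} is a special case of the one behind PAC-Bayesian bounds \cite{catoni}. What we add is a form of the inequality involving a single directional derivative, with a constant only exponential in $D$. This suits the problem because a directional derivative of a low rank projection has low rank.

\paragraph{Variable projection}
Eliminating the linear unknowns and differentiating the resulting projection goes back to Golub and Pereyra \cite{GP}. Recent papers \cite{KFL,MFP} describe the geometry of this cost near the ground truth in spike deconvolution and unmixing. Their analysis is local and uses higher derivatives, whereas we deal with the global minimizer under a Lipschitz condition.

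\section{Preliminaries}

The proofs are collected in Section \ref{sec:proofs}.

\subsection{Notation}

We mostly keep the notation of \cite{DW}, without the index of the source. We let $\Rc(\xb)$ denote the range of $\Eb(\xb)$, so that $\dim\Rc(\xb)\le I$. The orthogonal projection onto $\Rc(\xb)$ is written $\Pib_{\xb}$, and $\Qb_{\xb}\eqdef\Id-\Pib_{\xb}$. The spectral norm is $\|\cdot\|_{2\to2}$ and $\lambda$ is the uniform probability measure on $\Dc$.

By Rademacher's theorem \cite[Section 5.8]{evans}, a Lipschitz map from $\Dc$ to a finite dimensional space is differentiable $\lambda$-almost everywhere. We set its derivative to zero at the remaining points.

\subsection{Further assumptions}

The two assumptions below come from \cite{DW}.

\begin{assumption}[Identifiability of the location]\label{ass:phi}
There is a non-decreasing function $\phi:\R_+\to[0,1]$, vanishing exactly at $0$, such that
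\begin{equation*}
\|\Pib_{\xb}\Pib_{\xb'}\|_{2\to2}\le1-\phi(\|\xb-\xb'\|_2)\quad\mbox{for all }\xb,\xb'\in\Dc.
\end{equation*}
\end{assumption}

\begin{assumption}[Regularity of the ranges]\label{ass:lip}
There is a constant $L\ge1$ such that
\begin{equation*}
\|\Pib_{\xb}-\Pib_{\xb'}\|_{2\to2}\le L\|\xb-\xb'\|_2\quad\mbox{for all }\xb,\xb'\in\Dc.
\end{equation*}
\end{assumption}

Geometrically, the first one forces the subspace $\Rc(\xb)$ to turn when $\xb$ moves, and the second one limits the speed at which it turns.

\section{Main results}

Assumptions \ref{ass:model}, \ref{ass:phi} and \ref{ass:lip} are in force from now on.

\subsection{The estimator}

The position is estimated by minimizing $\|\Eb(\xb)\gammab-\yb\|_2^2$ over $(\xb,\gammab)\in\Dc\times\R^I$. For a fixed $\xb$, the minimum over $\gammab$ is $\|\Qb_{\xb}\yb\|_2^2$. Hence the estimate is
\begin{equation*}
\hat\xb\in\mathop{\mathrm{argmin}}_{\xb\in\Dc}\|\Qb_{\xb}\yb\|_2=\mathop{\mathrm{argmax}}_{\xb\in\Dc}\|\Pib_{\xb}\yb\|_2.
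\end{equation*}
This set is nonempty by continuity and compactness. The results hold for any measurable choice of $\hat\xb$ in it.

\subsection{Stability of the location estimate}

\paragraph{Generic perturbations}
We will only use two properties of $\hat\xb$, both valid for any noise vector.

\begin{proposition}[Two basic inequalities]\label{prop:basic}
We have
\begin{equation*}
\|\Qb_{\hat\xb}\yb\|_2\le\|\bb\|_2\quad\mbox{and}\quad\|\Qb_{\hat\xb}\yb_0\|_2^2\ge\phi(\|\hat\xb-\bar\xb\|_2)\,\|\yb_0\|_2^2.
\end{equation*}
\end{proposition}

In particular $\|\Qb_{\hat\xb}\yb_0\|_2\le2\|\bb\|_2$, so that $\|\bb\|_2\le\theta\|\yb_0\|_2$ implies $\phi(\|\hat\xb-\bar\xb\|_2)\le4\theta^2$. This already contains the deterministic bound \cite[Theorem 3.3]{DW}, which has $2\theta^2+4\theta$ in place of $4\theta^2$ and requires $\theta<\sqrt6/2-1$.

\paragraph{Additive white Gaussian noise}
For $\bb\sim\Nc(0,\sigma^2\Id)$ with $\sigma>0$, we define the relative noise level
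\begin{equation*}
s\eqdef\frac{\sigma}{\|\yb_0\|_2}.
\end{equation*}

\begin{theorem}[Stability under Gaussian noise]\label{thm:main}
Let $\bb\sim\Nc(0,\sigma^2\Id)$. For all $\eta\in(0,1]$ and $\rho>0$,
\begin{equation}\label{eq:main}
\Prob\left(\phi(\|\hat\xb-\bar\xb\|_2)\ge5\eta+32s^2\Big[D\log\frac{8eL}{\eta}+I\log3+\rho\Big]\right)\le e^{-\rho}.
\end{equation}
\end{theorem}

The choice $\eta=s\sqrt{DI}$ gives the result we are after.

\begin{theorem}[{Debarnot and Weiss \cite[Theorem 3.5]{DW}}]\label{thm:DW}
Let $\bb\sim\Nc(0,\sigma^2\Id)$ and suppose that, for some $\beta>0$ and $\alpha>1/2$,
\begin{equation}\label{eq:decay}
\|\Pib_{\xb}\Pib_{\xb'}\|_{2\to2}\le(\beta\|\xb-\xb'\|_2)^{-\alpha}\quad\mbox{for all }\xb\neq\xb'\mbox{ in }\Dc.
\end{equation}
For $\rho>0$, set
\begin{equation}\label{eq:T}
T\eqdef280\left(s\left[\Big(\frac L\beta\Big)^{\frac{\alpha}{\alpha+1}}\sqrt{DI}+\rho\right]+s^2\left[D\log L+\sqrt{DI\log L}+\rho\right]\right).
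\end{equation}
Then $\Prob\big(\phi(\|\hat\xb-\bar\xb\|_2)\ge T\big)\le e^{-\rho}$. Consequently, for $\epsilon=\phi^{-1}(T)$, and more generally for any $\epsilon$ with $\phi(\epsilon)\ge T$,
\begin{equation}\label{eq:DW}
\Prob\left(\|\hat\xb-\bar\xb\|_2\ge\epsilon\right)\le e^{-\rho}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
We compare these statements with the one in \cite{DW}.
\begin{enumerate}
\item The statement in \cite{DW} has unspecified absolute constants. It requires $L\ge c_1$, has $c_2$ in place of $280$, and has $e^{-c_3\rho}+e^{-c_4\rho^2}$ on the right of \eqref{eq:DW}. Thus it holds with $c_1=c_3=1$, $c_2=280$ and any $c_4$.
\item The formula for $\epsilon$ printed in \cite{DW} has an unmatched parenthesis, which obscures the scope of $c_2$. The last display of the proof in \cite{DW} shows that it multiplies both terms, as in \eqref{eq:T}. The other reading is false, see Proposition \ref{prop:example} ii).
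\item At low noise a smaller $\eta$ is better. If $Ds^2\le1$, the choice $\eta=Ds^2$ shows that, with probability at least $1-e^{-\rho}$,
\begin{equation}\label{eq:fast}
\phi(\|\hat\xb-\bar\xb\|_2)<32s^2\Big[D\log\frac{26L}{Ds^2}+I\log3+\rho\Big].
\end{equation}
As $s\to0$, this is of order $s^2\log(1/s)$, while $T$ is of order $s$.
\end{enumerate}
\end{remark}

\subsection{Application to a simple example}

Take $D=I=1$ and $M=2K+1\ge3$, and suppose that we measure the lowest Fourier coefficients of the source:
\begin{equation*}
\Eb(x)=\frac1{\sqrt M}\Big(1,\ \big(\sqrt2\cos(\pi kx/2),\ \sqrt2\sin(\pi kx/2)\big)_{1\le k\le K}\Big)\in\R^M.
\end{equation*}
This is a periodic counterpart of the sinc kernel studied in \cite{DW}.

\begin{proposition}[Stability for an ideal low-pass filter]\label{prop:example}
Assumptions \ref{ass:phi} and \ref{ass:lip} and condition \eqref{eq:decay} hold with $L=\beta=M/2$, $\alpha=1$ and
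\begin{equation*}
\phi(r)=\frac{(Lr)^2}{8}\ \mbox{ if }Lr\le2,\qquad\phi(r)=1-\frac1{Lr}\ \mbox{ if }Lr\ge2.
\end{equation*}
Moreover, for $\bb\sim\Nc(0,\sigma^2\Id)$:
\begin{enumerate}[label=\roman*)]
\item If $s\le1$, $\rho>0$ and $\epsilon\eqdef\frac{16s}{L}\sqrt{\log(78L/s^2)+\rho}$ is at most $2/L$, then $\Prob(|\hat x-\bar x|\ge\epsilon)\le e^{-\rho}$.
\item If $\bar x=0$ and $s^2\log L=3/4$, then $\Prob\big(\phi(|\hat x-\bar x|)\ge4/5\big)\to1$ as $M\to\infty$.
\end{enumerate}
\end{proposition}

By i), the error at low noise is at most of order $s/L$ up to a logarithmic factor, where Theorem \ref{thm:DW} gives $\sqrt s/L$. By ii), the term $s^2\log L$ in the bounds cannot be removed. In that regime, if the constant in \eqref{eq:T} multiplied only the first term, $T$ would tend to $3/4$ for every fixed $\rho$. This justifies the second item of Remark \ref{rem:compare}.

\section{Proofs}\label{sec:proofs}

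\subsection{Proof of Proposition \ref{prop:basic}}\label{sec:proof_basic}

\begin{proof}
Since $\Qb_{\bar\xb}\yb_0=0$, we have $\|\Qb_{\hat\xb}\yb\|_2\le\|\Qb_{\bar\xb}\yb\|_2=\|\Qb_{\bar\xb}\bb\|_2\le\|\bb\|_2$. Next,
\begin{equation*}
\|\Qb_{\hat\xb}\yb_0\|_2^2=\|\yb_0\|_2^2-\langle\yb_0,\Pib_{\hat\xb}\Pib_{\bar\xb}\yb_0\rangle\ge\phi(\|\hat\xb-\bar\xb\|_2)\|\yb_0\|_2^2
\end{equation*}
by Assumption \ref{ass:phi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the deterministic inequality.

\begin{lemma}[A maximum is bounded by an average]\label{lem:max}
If $f:\Dc\to\R$ is Lipschitz and $0<\delta\le1$, then
\begin{equation*}
\exp\Big(\max_{\Dc}f\Big)\le\Big(\frac{2e}{\delta}\Big)^D\int_\Dc\int_\Dc\exp\big(f(\xb)+4\delta\langle\nabla f(\xb),\hb\rangle\big)\,d\lambda(\hb)\,d\lambda(\xb).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\ab\in\Dc$ and $0<t\le1$. If $\zb$ has law $\lambda$, then $\xb_t\eqdef(1-t)\ab+t\zb$ is uniform on a ball of radius $t$ contained in $\Dc$, so its density with respect to $\lambda$ is at most $t^{-D}$. By Jensen's inequality, every bounded measurable $G:\Dc\to\R$ satisfies
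\begin{equation}\label{eq:jensen}
\int G(\xb_t)\,d\lambda(\zb)\le\log\int e^{G(\xb_t)}\,d\lambda(\zb)\le\log\int e^G\,d\lambda+D\log\frac1t.
\end{equation}
We apply this twice.

First, let $\ab$ be a maximizer of $f$ and $G=f+2\delta\|\nabla f\|_2$. By Fubini's theorem, for almost every $\zb$, the function $f$ is differentiable at $\xb_t$ for almost every $t$. For such $\zb$, since $\|\zb-\ab\|_2\le2$,
\begin{equation*}
f(\ab)\le f(\xb_\tau)+2\int_0^\delta\|\nabla f(\xb_t)\|_2\,dt\quad\mbox{for all }\tau\in(0,\delta].
\end{equation*}
Averaging over $\tau$ gives $f(\ab)\le\frac1\delta\int_0^\delta G(\xb_t)\,dt$. We integrate over $\zb$ and use \eqref{eq:jensen} together with $\frac1\delta\int_0^\delta\log\frac1t\,dt=\log\frac e\delta$. This yields
\begin{equation}\label{eq:morrey}
\exp\Big(\max_\Dc f\Big)\le\Big(\frac e\delta\Big)^D\int\exp\big(f+2\delta\|\nabla f\|_2\big)\,d\lambda.
\end{equation}

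Second, for $\vb\in\R^D\setminus\{0\}$, take $G=2\langle\vb,\cdot\rangle$, $\ab=\vb/\|\vb\|_2$ and $t=1/2$. The left side of \eqref{eq:jensen} is then $\|\vb\|_2$, so
\begin{equation*}
e^{\|\vb\|_2}\le2^D\int e^{2\langle\vb,\hb\rangle}\,d\lambda(\hb).
\end{equation*}
This also holds for $\vb=0$. Inserting it in \eqref{eq:morrey} with $\vb=2\delta\nabla f(\xb)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Dividing $\yb$ by $\sigma$, we may assume that $\sigma=1$ and $\|\yb_0\|_2=1/s$. Consider the Lipschitz function
\begin{equation*}
F(\xb)\eqdef\|\bb\|_2^2-\|\Qb_{\xb}\yb\|_2^2+\tfrac12\|\Qb_{\xb}\yb_0\|_2^2.
\end{equation*}
By Proposition \ref{prop:basic},
\begin{equation}\label{eq:lower}
\max_\Dc F\ge F(\hat\xb)\ge\frac{\phi(\|\hat\xb-\bar\xb\|_2)}{2s^2}.
\end{equation}

\emph{i) One point and one direction.} Fix a point $\xb$ at which the deterministic map $\xb\mapsto\Pib_{\xb}$ is differentiable, and fix $\hb\in\Dc$. Let $\Bb$ be the derivative of this map at $\xb$ in the direction $\hb$. It is symmetric, $\|\Bb\|_{2\to2}\le L$, and differentiating $\Pib_{\xb}=\Pib_{\xb}^2$ gives $\Bb=\Pib_{\xb}\Bb+\Bb\Pib_{\xb}$. Hence the range of $\Bb$ lies in
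\begin{equation*}
\Vc\eqdef\Rc(\xb)+\Bb\,\Rc(\xb)+\R\yb_0,
\end{equation*}
a deterministic subspace of dimension at most $2I+1$. Let $\gb$ be the orthogonal projection of $\bb$ onto $\Vc$. It is a standard Gaussian vector in $\Vc$, so
\begin{equation}\label{eq:chi2}
\E\exp\big(\|\gb\|_2^2/4\big)=2^{\dim(\Vc)/2}\le2^{I+1/2}\le3^I.
\end{equation}

The value of $F$ at $\xb$ and its derivative along $\hb$ depend on the noise only through $\gb$. Indeed, set $\vb=\Qb_{\xb}\yb_0\in\Vc$. Expanding $\|\Qb_{\xb}\yb\|_2^2=\|\vb+\Qb_{\xb}\bb\|_2^2$ and completing the square, we get
\begin{equation}\label{eq:value}
\begin{aligned}
F(\xb)&=\|\Pib_{\xb}\gb\|_2^2-2\langle\vb,\Qb_{\xb}\gb\rangle-\tfrac12\|\vb\|_2^2\\
&\le\|\Pib_{\xb}\gb\|_2^2+2\|\Qb_{\xb}\gb\|_2^2\le2\|\gb\|_2^2.
\end{aligned}
\end{equation}
Up to a term independent of $\xb$, $F(\xb)$ equals $\langle\yb,\Pib_{\xb}\yb\rangle-\frac12\langle\yb_0,\Pib_{\xb}\yb_0\rangle$. As $\Bb$ is symmetric with range in $\Vc$,
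\begin{equation}\label{eq:slope}
\begin{aligned}
\langle\nabla F(\xb),\hb\rangle&=\langle\yb_0+\gb,\Bb(\yb_0+\gb)\rangle-\tfrac12\langle\yb_0,\Bb\yb_0\rangle\\
&\le L\Big(2\|\gb\|_2^2+\frac5{2s^2}\Big).
\end{aligned}
\end{equation}
Since $\eta\le1$, the bounds \eqref{eq:chi2}, \eqref{eq:value} and \eqref{eq:slope} give
\begin{equation}\label{eq:pointwise}
\E\exp\Big(\frac{F(\xb)}{16}+\frac{\eta\langle\nabla F(\xb),\hb\rangle}{16L}\Big)\le\E\exp\Big(\frac{\|\gb\|_2^2}4+\frac{5\eta}{32s^2}\Big)\le3^I\exp\Big(\frac{5\eta}{32s^2}\Big).
\end{equation}

\emph{ii) The maximum.} Apply Lemma \ref{lem:max} with $f=F/16$ and $\delta=\eta/(4L)$, and take expectations. Inequality \eqref{eq:pointwise} holds for almost every $\xb$ and every $\hb$, so \eqref{eq:lower} and Tonelli's theorem yield
\begin{equation*}
\E\exp\Big(\frac{\phi(\|\hat\xb-\bar\xb\|_2)}{32s^2}\Big)\le\Big(\frac{8eL}\eta\Big)^D\,3^I\exp\Big(\frac{5\eta}{32s^2}\Big).
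\end{equation*}
Markov's inequality gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:DW}}\label{sec:proof_DW}

\begin{proof}
Condition \eqref{eq:decay} only serves to bound $L/\beta$ from below. Pick $\xb\in\Dc$ at distance $1/(2L)$ from $\bar\xb$. Since $\Pib_{\bar\xb}\neq0$,
\begin{equation*}
\Big(\frac{2L}\beta\Big)^\alpha\ge\|\Pib_{\xb}\Pib_{\bar\xb}\|_{2\to2}\ge1-\|\Pib_{\xb}-\Pib_{\bar\xb}\|_{2\to2}\ge\frac12,
\end{equation*}
that is, $(L/\beta)^{\alpha/(\alpha+1)}\ge1/2$. With $\eta\eqdef s\sqrt{DI}$, it follows that
\begin{equation*}
T\ge140\eta+32s^2(D\log L+\rho).
\end{equation*}
If $\eta>1$, then $T>1$ and the event $\phi(\|\hat\xb-\bar\xb\|_2)\ge T$ is empty. If $\eta\le1$, we apply Theorem \ref{thm:main}. Both $s^2D$ and $s^2I$ are at most $\eta^2$, so the threshold in \eqref{eq:main} is at most
\begin{equation*}
5\eta+32\eta^2\log\frac{24e}\eta+32s^2(D\log L+\rho).
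\end{equation*}
The function $\eta\mapsto\eta\log(24e/\eta)$ increases on $(0,1]$, and $5+32\log(24e)<140$. The threshold is therefore at most $T$, which proves the first claim. Inequality \eqref{eq:DW} follows because $\phi$ is non-decreasing.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

\begin{proof}
The vectors $\Eb(x)$ have unit norm. For $r=|x-x'|\in(0,2]$,
\begin{equation*}
\kappa(r)\eqdef\langle\Eb(x),\Eb(x')\rangle=\frac1M\sum_{|k|\le K}\cos\frac{\pi kr}2=\frac{\sin(\pi Mr/4)}{M\sin(\pi r/4)}.
\end{equation*}
As $\sin(\pi r/4)\ge r/2$, we have $\|\Pib_x\Pib_{x'}\|_{2\to2}=|\kappa(r)|\le1/(Lr)$. This gives \eqref{eq:decay}, and Assumption \ref{ass:phi} for $Lr\ge2$. If $Lr\le2$, then $\kappa(r)\ge0$. Using $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$ and $\frac1M\sum_{|k|\le K}k^2=(M^2-1)/12$, we obtain in that case
\begin{equation*}
1-|\kappa(r)|\ge\frac{r^2(M^2-1)}{24}\ge\frac{(Lr)^2}8.
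\end{equation*}
Finally $\|\Eb'(x)\|_2^2=\pi^2(M^2-1)/48\le L^2$, so that
\begin{equation*}
\|\Pib_x-\Pib_{x'}\|_{2\to2}=\sqrt{1-\kappa(r)^2}\le\|\Eb(x)-\Eb(x')\|_2\le Lr.
\end{equation*}

i) The number $\phi(\epsilon)$ is the right side of \eqref{eq:fast} for $D=I=1$.

ii) Take $\sigma=1$, so that $\|\yb_0\|_2=\sqrt{(4/3)\log L}$, and let $L\ge5$. The estimate $\hat x$ maximizes $|\langle\Eb(x),\yb\rangle|$. On the interval $|x|\le5/L$, this function is at most $\|\yb_0\|_2+W$, where
\begin{equation*}
W\eqdef|\langle\Eb(0),\bb\rangle|+\int_{-5/L}^{5/L}|\langle\Eb'(x),\bb\rangle|\,dx\quad\mbox{satisfies}\quad\E W\le11.
\end{equation*}
The vectors $\Eb(2j/L)$, for integers $0\le j\le L/2$, are orthonormal. Hence the variables $\langle\Eb(2j/L),\yb\rangle$ with $1\le j\le L/2$ are independent standard Gaussians. With probability tending to $1$, their maximum exceeds $\sqrt{(3/2)\log L}$, while $\|\yb_0\|_2+W$ stays below this value. On that event $|\hat x|>5/L$, and $\phi(|\hat x|)\ge\phi(5/L)=4/5$.
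\end{proof}

\end{document}
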